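# Computable Breadth for Language Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index-based language generation, an algorithm watches an enumeration of an unknown language $K$ and proposes hypotheses that must eventually be subsets of $K$. Kleinberg and Wei proved that this requirement never forces the hypotheses to stay narrow: on every countable collection, some valid algorithm proposes exactly $K$ infinitely often. Their algorithms are arbitrary functions. We ask whether a program can do the same for the context-free languages.

It cannot come close. Validity alone is computable, but every computable valid algorithm has a deterministic context-free target in which all but finitely many of its grammars have density zero. Any oracle that avoids this collapse computes the halting problem. Randomization and i.i.d. data do not give any fixed positive chance of success. If invalid hypotheses are allowed infinitely often, the best worst-case exchange of validity for breadth is attained by guesses that ignore the data. The collapse also occurs at every level of the hierarchy of multiple context-free grammars.

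On the positive side, we characterize the collections on which a computable valid algorithm can be accurate infinitely often. We also show that finite intersections of grammars restore this guarantee for all context-free languages.

## 1 Introduction

Training on text produces a model, a finite description from which more text can be drawn. We would like the model to produce nothing outside the language it was trained on, and to cover a substantial part of that language.

*Language generation in the limit*, introduced by Kleinberg and Mullainathan [KM24] on the pattern of Gold's theory of identification [Gol67], allows these goals to be studied with almost no assumptions. An adversary picks $K$ from a countable collection $\mathcal X=\{L_1,L_2,\dots\}$ of infinite languages and lists its strings. The algorithm must eventually produce new strings of $K$. Kleinberg and Wei [KW25] singled out the *index-based* version, in which the output is the model itself. At step $t$ the algorithm names a language $L_{i_t}$, and it must have $L_{i_t}\subseteq K$ for all large $t$.

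### 1.1 Validity and breadth of hypotheses

Kleinberg and Wei measure the breadth of the $t$-th hypothesis by its upper density in the target,
$$d_t=\limsup_{N\to\infty}\frac{|L_{i_t}\cap K[N]|}{N},$$
where $K[N]$ is the set of the first $N$ strings of $K$.

On some collections, validity forces $\liminf_t d_t=0$. The obstruction is an *infinite perfect tower*, a sequence of sparse sublanguages converging to $K$. However, the loss is always temporary. Every collection has a valid algorithm that is *accurate*, meaning $L_{i_t}=K$, at infinitely many steps [KW25, Theorem 2.1]. At worst, the hypotheses oscillate between narrow and complete.

### 1.2 Can the oscillation be computed?

The accurate algorithm tests inclusions between candidate languages. The two concrete collections suggested in [KW25] are the regular and the context-free languages, and inclusion is decidable only for the first.

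This does not show that the second is out of reach. An algorithm may err finitely often, it may choose among infinitely many grammars for the same language, and it may settle for a small positive density. For generating individual strings, inclusion tests are known to be unnecessary [KM24]. So we ask:

> **Question (∗).** Is there a computable algorithm for the context-free languages whose grammars are eventually valid and have positive density infinitely often?

> **Question (∗∗).** On which collections can a computable algorithm be eventually valid and infinitely often accurate?

We answer the first question negatively and give an exact condition for the second. For programs, mode collapse can be permanent.

### 1.3 Further related work

The accuracy theorem was extended to partial enumerations in [KW26], which also introduced finite intersections of candidates as hypotheses. That paper and Cai et al. [CLS+26] obtain optimal densities for the set of generated strings. Neither result concerns the density attainable by computably chosen grammars.

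The closest negative result is due to Racca, Valko and Sanyal [RVS26]. They show that membership queries do not suffice for index-based generation over all countable collections. That is an obstruction to validity itself, and Theorem 2.2 shows that it is absent for the context-free languages. Arenas, Barceló, Cofré and Kozachinskiy [ABCK25] show that the number of examples needed to generate from two context-free languages has no computable bound. Our lower bound asks for no bound on the time of convergence.

Without validity, infinitely frequent accuracy is easy to compute, since one can cycle through all grammars. Stronger forms of it are studied as partial learning [OSW86, GSZ15].

Our proofs use several classical ideas. Locking sequences are due to Blum and Blum [BB75], and the canonical choice of one in Section 5 follows the approach of Fulk [Ful90]. Obtaining a contradiction by enumerating non-halting machines through grammars is a method of Hartmanis [Har80]. The structure of palindromic context-free languages was determined by Horváth, Karhumäki and Kleijn [HKK87], and we prove the effective special case that we need. Our characterization is in the spirit of Angluin's effective tell-tales [Ang80].

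## 2 Overview of Results

### 2.1 Formal definitions

Fix an alphabet with at least two letters. Order its strings by length, and lexicographically within each length. Let $\mathcal C$ be the collection of infinite context-free languages, indexed by their grammars. Since finiteness is decidable, these grammars form a computable list.

An *instance* is a target $K$ with an enumeration $w_1,w_2,\dots$ of $K$. Write $S_t=\{w_1,\dots,w_t\}$. An algorithm for $\mathcal C$ maps $(w_1,\dots,w_t)$, and its random tape if it has one, to a grammar $G_t$.

Our algorithms tolerate repetitions in the enumeration, and our adversaries use none. A *sequence from $L$* is a finite sequence of distinct strings of $L$. We use the same symbol for a sequence and for its set of entries.

**Definition 2.1.** A language $L$ is *thin* in $K$ if $|L\cap K[N]|=O(N^{1-\delta})$ for some $\delta>0$. Step $t$ is

- *valid* if $L(G_t)\subseteq K$;
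- *accurate* if $L(G_t)=K$;
- *broad* if it is valid and $L(G_t)$ is not thin in $K$.

An algorithm *guarantees validity* if it has finitely many invalid steps on every instance. A run *succeeds* if it has finitely many invalid steps and infinitely many broad ones.

A thin hypothesis has $d_t=0$, so success is a weaker demand than the one in Question (∗). We abbreviate "computably enumerable" as c.e.

### 2.2 Overview of results: context-free grammars

Validity by itself causes no difficulty. A language is *bounded* if it is contained in $v_1^*\cdots v_n^*$ for some strings $v_1,\dots,v_n$.

**Theorem 2.2.** *There is a computable algorithm for $\mathcal C$ that guarantees validity and proposes every infinite bounded context-free subset of the target infinitely often.*

Our main result is that adding breadth requires the halting problem.

**Theorem 2.3.** *Let $A$ be an oracle that does not compute the halting problem. For every randomized $A$-computable algorithm for $\mathcal C$ and every $\varepsilon>0$, there are an infinite deterministic context-free language $K$ and an $A$-computable enumeration of $K$ on which the algorithm succeeds with probability at most $\varepsilon$.*

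In particular, a deterministic computable algorithm that guarantees validity has an instance on which $d_t=0$ for all large $t$. We also get a dichotomy with no intermediate case.

**Corollary 2.4.** *For an oracle $A$, the following are equivalent.*

1. *Some $A$-computable algorithm for $\mathcal C$ guarantees validity and has $d_t>0$ infinitely often on every instance.*
2. *Some $A$-computable algorithm for $\mathcal C$ guarantees validity and is accurate infinitely often on every instance.*
3. *$A$ computes the halting problem.*

The collapse does not depend on an adversarial order of presentation.

**Corollary 2.5.** *For every computable randomized algorithm for $\mathcal C$ and every $\varepsilon>0$, there is a computable distribution, whose support is an infinite deterministic context-free language, such that the algorithm succeeds on i.i.d. samples with probability at most $\varepsilon$.*

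Kleinberg and Wei ask what is gained by allowing infinitely many, but rare, failures of validity. For computable grammars there is a sharp answer: in the worst case, each broad step costs one invalid step.

**Theorem 2.6.** *Let $f:\mathbb N\to\mathbb N$ be computable and unbounded, with $f(0)=0$ and increments in $\{0,1\}$.*

1. *Suppose that on every instance, for infinitely many $t$, a deterministic computable algorithm for $\mathcal C$ has at least $f(t)$ broad steps among its first $t$. Then on some instance, for infinitely many $t$, it has at least $f(t)$ invalid steps among its first $t$.*
2. *Some computable algorithm has, on every instance, at most $f(t)+O(1)$ invalid steps among its first $t$, and at least $(1-o(1))f(t)$ accurate ones along an infinite sequence of $t$.*

### 2.3 Overview of results: other collections and hypotheses

Call a collection *uniformly decidable* if the relation $w\in L_i$ is decidable. Computable accuracy turns out to require a supply of hypotheses whose inclusion in the target can be checked on finite sets.

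**Definition 2.7 (test sequence).** A *test sequence* for $\mathcal X$ is a sequence of pairs $(H_n,E_n)$, where $H_n$ is a hypothesis and $E_n\subseteq H_n$ is finite, such that every $K\in\mathcal X$ satisfies the following.

1. $H_n=K$ for infinitely many $n$.
2. There is a finite $F\subseteq K$ such that, for all but finitely many $n$,
$$F\subseteq H_n\ \text{ and }\ E_n\subseteq K\quad\Longrightarrow\quad H_n\subseteq K .$$

It is *computable* if an index for $H_n$ and a list of $E_n$ can be computed from $n$.

The sets $U_{K,F}=\{L\in\mathcal X:F\subseteq L\subseteq K\}$ are the basic open sets of the topology in [KW25]. Condition 2 says that, along the sequence, finite tests decide membership in some neighborhood of each point.

**Theorem 2.8.** *A uniformly decidable collection $\mathcal X$ has a computable index-based algorithm that guarantees validity and is accurate infinitely often if and only if it has a computable test sequence with hypotheses in $\mathcal X$.*

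The sufficient direction allows other hypotheses, and gives a remedy for Theorem 2.3.

**Theorem 2.9.** *There is a computable algorithm that outputs finite lists of context-free grammars such that, on every instance from $\mathcal C$, the intersection of their languages is always infinite, is contained in $K$ at all large steps, and equals $K$ infinitely often.*

By contrast, moving to a richer class of grammars brings back the same problem for that class.

**Theorem 2.10.** *For each fixed $k\ge1$, Theorem 2.3 holds for algorithms that output $k$-multiple context-free grammars, with $K$ an infinite $k$-multiple context-free language.*

**Proof idea.** We build one language $K_0$ and a family of other languages, indexed by machine inputs $x$, that lie inside $K_0$ exactly when the machine does not halt on $x$. Two features turn a broad hypothesis into a proof of non-halting.

First, the languages are free concatenations of blocks, and a subset that omits even one block is thin. Second, the relevant blocks are marked palindromes, and one can decide whether a grammar produces exactly these. A valid and broad algorithm would therefore enumerate the non-halting inputs. To defeat randomization we nest the construction, so that each level adds a fixed amount to the probability of failure.

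## 3 A Computable Algorithm that Guarantees Validity

We use two results of Ginsburg and Spanier [GS64]. It is decidable whether a context-free grammar generates a bounded language. Inclusion between two context-free languages is decidable when one of them is bounded.

By the pumping lemma, every infinite context-free language contains an infinite bounded context-free language.

*Proof of Theorem 2.2.* Let $B_1,B_2,\dots$ be a computable list of the infinite bounded context-free languages, given by grammars, in which each appears infinitely often. Write $\mathcal C=\{L_1,L_2,\dots\}$. Compute a finite $E_n\subseteq B_n$ that contains a string of $B_n\setminus L_j$ for each $j\le n$ with $B_n\not\subseteq L_j$.

At step $t$, look for the least unused $n\le t$ with $E_n\subseteq S_t$. If there is one, mark it used and propose $B_n$. Otherwise repeat the previous hypothesis, starting from an arbitrary one.

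Let $K=L_z$. Every $n$ with $B_n\subseteq K$ eventually qualifies. Only finitely many numbers take precedence over it, so it is used. There are infinitely many such $n$. If $n\ge z$ is used, then $E_n\subseteq L_z$, and hence $B_n\subseteq L_z$. So only finitely many invalid hypotheses are adopted, and each is eventually replaced. ∎

## 4 Breadth vs Computability: Context-Free Grammars

In this section we use a large fixed alphabet, allow any ordering by nondecreasing length, and allow hypotheses to be finite.

This implies the results for every alphabet with two letters. Encode the large alphabet by a fixed-length binary code $\kappa$ and pull the ordering back. Given an algorithm over the small alphabet, feed it the strings $\kappa(w_t)$ and replace each output $G$ by a grammar for $\kappa^{-1}(L(G))$. Valid steps stay valid and broad steps stay broad. Also, $\kappa$ preserves deterministic context-free languages.

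### 4.1 Two ingredients and a motivating example

The first ingredient is the reduction from Turing machines to the modified Post correspondence problem [HU79, §8.5]. In it, only the first pair depends on the machine's input. Applied to a universal machine, it gives disjoint finite alphabets $\Gamma,\Delta$ and morphisms $g,h:\Delta^*\to\Gamma^*$ such that the c.e. set
$$Y=\{x\in\Gamma^*: x\,h(u)=g(u)\text{ for some }u\in\Delta^*\}$$
computes the halting problem. Writing $u^R$ for reversal, put
$$P=\{u\#u^R:u\in\Delta^*\},\qquad D_x=\{u\#v^R:u,v\in\Delta^*,\ x\,h(u)\ne g(v)\}.$$
Then
$$P\subseteq D_x\iff x\notin Y. \tag{1}$$

**Claim 4.1.** *Suppose $A$ does not compute the halting problem. If an $A$-c.e. set $W\subseteq\Gamma^*$ contains all but finitely many strings outside $Y$, then $W\cap Y\neq\emptyset$.*

*Proof.* Otherwise $W$ differs finitely from $\Gamma^*\setminus Y$. Then $Y$ and its complement are both $A$-c.e., so $A$ computes $Y$. ∎

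The second ingredient is that every grammar for $P$ can be recognized as such.

**Claim 4.2.** *Given a finite automaton whose edges are labeled by pairs of strings over $\Delta$, it is decidable whether the relation it accepts is $\{(u,u):u\in\Delta^*\}$.*

*Proof.* Delete the states that lie on no accepting path. We show that the relation is contained in the identity exactly when the states have labels $\gamma(q)$ in the free group on $\Delta$ such that

- $\gamma=1$ at initial and final states, and
- $\gamma(q')=a^{-1}\gamma(q)b$ for every edge $q\to q'$ labeled $(a,b)$.

Given such labels, a path from an initial state to $q$ with label $(p,r)$ has $p^{-1}r=\gamma(q)$. So accepted pairs have equal coordinates.

Conversely, suppose the relation is contained in the identity. Fix a path from $q$ to a final state, with label $(p',r')$. Every path from an initial state to $q$ with label $(p,r)$ satisfies $pp'=rr'$. Thus $p^{-1}r=p'(r')^{-1}$ does not depend on the path, and we take it as $\gamma(q)$.

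The labels are forced, so their existence can be checked. It remains to check that the first coordinates cover $\Delta^*$, which is universality of a finite automaton. ∎

**Lemma 4.3.** *It is decidable whether a context-free grammar $G$ generates $P$.*

*Proof.* Reject if $L(G)$ is finite. Otherwise remove useless nonterminals, and eliminate each nonterminal with a finite language by substituting its strings. These steps are effective and preserve $L(G)$.

Suppose $L(G)=P$. Let $X$ be a remaining nonterminal, and take a derivation $S\Rightarrow^*\alpha X\beta$ with $\alpha,\beta$ terminal. If $\#$ occurred in $\alpha$ or $\beta$, that string would contain an entire half of the palindrome. Then $X$ could generate only one string. So every string generated by $X$ contains exactly one $\#$. Consequently every rule has the form
$$X\to aX'b\qquad\text{or}\qquad X\to a\#b,\qquad a,b\in\Delta^*.$$

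Reject unless all rules have this form. View each rule as an edge labeled $(a,b^R)$, leading from $X$ to $X'$ or to a new final state, and make $S$ the initial state. The automaton accepts $(u,v)$ exactly when $u\#v^R\in L(G)$. Apply Claim 4.2. ∎

We also record the locking-sequence argument [BB75].

**Claim 4.4.** *Suppose a deterministic algorithm guarantees validity and $K$ is in its collection. Every sequence from $K$ extends to a sequence $\sigma$ from $K$ such that the hypothesis on every proper extension of $\sigma$ from $K$ is a subset of $K$.*

*Proof.* Otherwise we could alternate forever between extending to an invalid step and appending the first missing string of $K$. This would give an enumeration of $K$ with infinitely many invalid steps. ∎

**Example 1.** These facts already rule out exact accuracy. Suppose a deterministic computable algorithm for $\mathcal C$ guarantees validity and is accurate infinitely often. Take $\sigma$ from Claim 4.4 for the context-free language $K=\bigcup_x xD_x$.

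Run the algorithm on all proper extensions of $\sigma$ from $K$. List $x$ whenever it outputs a grammar whose strings in $x(\Delta\cup\{\#\})^*$ are exactly those of $xP$. This can be recognized by Lemma 4.3.

A listed $x$ has $xP\subseteq K$, so $x\notin Y$ by (1). If $x\notin Y$ and $\sigma$ contains no string of $xD_x$, then accuracy on the target $xP\cup\sigma$ causes $x$ to be listed. This contradicts Claim 4.1.

The example leaves two gaps. A dense subset of $xP$ need not be all of $xP$. Also, a randomized algorithm might toss a coin to decide whether to serve $K$ or the languages $xP\cup\sigma$. The next construction closes both.

### 4.2 Setup: the hard languages

Add three letters $c$, $[$ and $]$. For $j\ge1$, $x\in\Gamma^*$ and $z\in(\Delta\cup\{\#\})^*$, define the *block*
$$\langle j,x,z\rangle=[\,c^j\,x\,z\,].$$
A block determines $j$, $x$ and $z$. Let $b$ be the number of letters introduced so far, and let $\Phi$ consist of $b+1$ further letters.

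Call $\mathbf x=(x_1,\dots,x_r)$, with $r\ge0$, *admissible* if every $x_j$ lies in $\Gamma^*\setminus Y$. For such a tuple let
$$C(\mathbf x)=\Phi\ \cup\ \{\langle j,x_j,z\rangle:j\le r,\ z\in P\}\ \cup\ \{\langle j,x,z\rangle:j>r,\ x\in\Gamma^*,\ z\in D_x\},$$
and let $K(\mathbf x)=C(\mathbf x)^*$. Write $K_0$ for the language of the empty tuple. By (1),
$$K(\mathbf x,x)\subseteq K(\mathbf x)\subseteq K_0\qquad(x\notin Y). \tag{2}$$

**Claim 4.5.** *For admissible $\mathbf x$ and finite $F$, the language $K(\mathbf x)\cup F$ is infinite and deterministic context-free.*

*Proof.* It contains $\Phi^*$. A deterministic pushdown automaton can process one block at a time, counting the letters $c$ up to $r+1$ in its finite control.

If $j\le r$, it checks the fixed string $x_j$ and then the marked palindrome. If $j>r$, it pushes $x\,h(u)$. It then compares the stack against $g(v)^R$ while reading $v^R$, and requires a mismatch in some letter or in length. It clears the stack at the end of the block.

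Finally, deterministic context-free languages are closed under union with regular sets. ∎

The letters of $\Phi$ ensure that a typical long string contains many blocks. This makes every block indispensable.

**Lemma 4.6.** *Let $K=K(\mathbf x)\cup F$, with $\mathbf x$ admissible and $F$ finite, and let $L\subseteq K$. If some block $\beta\in C(\mathbf x)$ is a substring of no string of $L$, then $L$ is thin in $K$.*

*Proof.* Write $C=C(\mathbf x)$ and $\varphi(y)=\sum_{w\in C}y^{|w|}$. There are at most $b^\ell$ blocks of length $\ell$, so $\varphi$ is finite and continuous on $[0,1/b)$. Since $\varphi(0)=0$ and $\varphi(1/(b+1))>1$, there is $\rho<1/(b+1)$ with $\varphi(\rho)=1$.

Let $a_\ell$ count the strings of length $\ell$ in $C^*$. Factorization over $C$ is unique, so $\sum_\ell a_\ell y^\ell=\sum_n\varphi(y)^n$ has radius of convergence $\rho$. We have $a_\ell\ge1$ and $a_{\ell+\ell'}\ge a_\ell a_{\ell'}$. Fekete's lemma therefore gives $a_\ell=\rho^{-\ell+o(\ell)}$.

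By continuity there is $\theta\in(\rho,1/b)$ with $\varphi(\theta)-\theta^{|\beta|}<1$. The generating function of $(C\setminus\{\beta\})^*$ converges at $\theta$. So that language has $O(\theta^{-\ell})$ strings of length at most $\ell$. It contains $L\setminus F$.

If the $N$-th string of $K$ has length $\ell$, then $N\ge a_{\ell-1}$. Hence
$$|L\cap K[N]|\le|F|+O(\theta^{-\ell})\le N^{\log\theta/\log\rho+o(1)},$$
and $\log\theta/\log\rho<1$. ∎

**Definition 4.7.** A grammar $G$ *certifies* $(j,x)$ if
$$\{z\in(\Delta\cup\{\#\})^*:\langle j,x,z\rangle\text{ is a substring of some string of }L(G)\}=P.$$

The set on the left is the image of $L(G)$ under a finite transducer. A grammar for it can therefore be computed from $G$, $j$ and $x$. By Lemma 4.3, certification is decidable. We will use only that it is c.e.

**Lemma 4.8.**

1. *If $x\in Y$ and $G$ certifies $(j,x)$, then $L(G)\not\subseteq K_0$.*
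2. *Let $\mathbf x$ be admissible of length $r$, and let $F\subseteq K_0$ be finite. For all but finitely many $x\notin Y$, every hypothesis that is broad for the target $K(\mathbf x,x)\cup F$ certifies $(r+1,x)$.*

*Proof.* For part 1, use (1) to choose $z\in P\setminus D_x$. Some string of $L(G)$ contains $\langle j,x,z\rangle$, and no string of $K_0$ does.

For part 2, exclude the finitely many $x$ that occur as the middle entry of a block in a string of $F$. For the remaining $x$, the blocks $\langle r+1,x,z\rangle$ that occur in the target are exactly those with $z\in P$. A valid hypothesis uses no others. By Lemma 4.6, a broad hypothesis uses all of them. ∎

### 4.3 Proof of Theorem 2.3

Suppose the theorem fails. Then there are a randomized $A$-computable algorithm and a rational $q>0$ such that the algorithm succeeds with probability greater than $q$ on every $A$-computable enumeration of every infinite deterministic context-free language.

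Say that step $t$ *escapes* if $L(G_t)\not\subseteq K_0$. This is a c.e. property of $G_t$, since one string witnesses it. The next lemma gives a contradiction as soon as $mq>1$.

**Lemma 4.9.** *Let $m\ge0$. For every admissible $\mathbf x$ and every sequence $\sigma$ from $K_0$, there is an $A$-computable enumeration of $K(\mathbf x)\cup\sigma$, beginning with $\sigma$, on which infinitely many steps escape with probability at least $mq$.*

*Proof.* We use induction on $m$, for all $\mathbf x$ and $\sigma$ at once. For $m=0$, follow $\sigma$ by a computable listing of the remaining strings.

Assume the statement for $m$. Fix $\mathbf x$ of length $r$ and $\sigma$, and put $K'=K(\mathbf x)\cup\sigma$. We first prove the following.

> (†) Every sequence $\sigma'$ from $K'$ has a proper extension $\tau$ from $K'$ such that, with probability greater than $(m+1)q$, some step $t$ with $|\sigma'|<t\le|\tau|$ escapes.

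Let $W$ be the set of $x\in\Gamma^*$ for which some proper extension $\tau$ of $\sigma'$ from $K'$ satisfies
$$\Pr\big[\text{some step }t\in(|\sigma'|,|\tau|]\text{ escapes or certifies }(r+1,x)\big]>(m+1)q. \tag{3}$$
Whenever this event occurs, a finite computation using finitely many random bits confirms it. Its probability can thus be approximated from below using $A$. Since $K'$ is decidable, $W$ is $A$-c.e.

Take any $x\notin Y$ outside the finite exceptional set of Lemma 4.8(2) for $F=\sigma'$. Apply the induction hypothesis to $(\mathbf x,x)$ and $\sigma'$. It gives an $A$-computable enumeration of $K(\mathbf x,x)\cup\sigma'$ that begins with $\sigma'$. By (2), this target is contained in $K'$, and so in $K_0$. On this enumeration:

- with probability at least $mq$, infinitely many steps escape;
- with probability greater than $q$, the run succeeds, by Claim 4.5 and our assumption.

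These events are disjoint, since an escaping step is invalid. On the second event, infinitely many steps certify $(r+1,x)$. So with probability greater than $(m+1)q$, some step after $|\sigma'|$ escapes or certifies $(r+1,x)$. By continuity of measure, a long enough finite prefix $\tau$ satisfies (3). Hence $x\in W$.

Claim 4.1 now gives some $x\in W\cap Y$. For this $x$, every step that certifies $(r+1,x)$ escapes, by Lemma 4.8(1). The corresponding $\tau$ in (3) proves (†).

To build the enumeration, start from $\sigma$ and alternate two operations forever. Extend the current sequence as in (†), and then append the first missing string in a computable listing of $K'$. The property in (†) is $A$-c.e., so each extension can be found by an $A$-computable search.

The result enumerates $K'$. It has infinitely many disjoint time intervals, each containing an escaping step with probability greater than $(m+1)q$. Any events $\mathcal E_n$ satisfy $\Pr[\limsup_n\mathcal E_n]\ge\limsup_n\Pr[\mathcal E_n]$. So infinitely many steps escape with probability at least $(m+1)q$. ∎

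This proves Theorem 2.3.

*Proof of Corollary 2.5.* We simulate random examples from an enumeration, as in [Ang88]. Draw independent integers $n_1,n_2,\dots$ with $\Pr[n_s=n]=2^{-n}$. Feed the given algorithm $w_{n_1},w_{n_2},\dots$, at most one string per step. While waiting for the next required string to arrive, repeat its latest hypothesis.

Apart from a finite initial segment, this produces the algorithm's hypotheses on i.i.d. samples from $\mu(w_n)=2^{-n}$, each repeated finitely often. The two success probabilities are equal. Apply Theorem 2.3 to the simulating algorithm. ∎

### 4.4 Allowing infinitely many invalid steps

*Proof of Theorem 2.6.* For part 1, fix a sequence $\sigma$ from $K_0$. Let $W$ be the set of $x$ for which there is a proper extension $\tau$ of $\sigma$ from $K_0$ such that at least $f(|\tau|)$ of the first $|\tau|$ hypotheses certify $(1,x)$. This set is c.e.

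For $x\notin Y$, apply the assumption to an enumeration of $K(x)\cup\sigma$ beginning with $\sigma$. By Lemma 4.8(2), all but finitely many such $x$ belong to $W$. So $W$ meets $Y$, by Claim 4.1. By Lemma 4.8(1), some proper extension $\tau$ has at least $f(|\tau|)$ steps that are invalid for $K_0$. Alternating such extensions with the first missing string of $K_0$ gives the required enumeration.

For part 2, fix a computable list in which every grammar for a member of $\mathcal C$ appears infinitely often. At the $n$-th step at which $f$ increases, output the $m$-th entry of this list, where $m!\le n<(m+1)!$. At all other steps follow the algorithm of Theorem 2.2.

There are at most $f(t)+O(1)$ invalid steps by time $t$. If the $m$-th entry generates $K$, then when $f(t)=(m+1)!-1$ there have been at least $(m+1)!-m!$ accurate steps. ∎

## 5 Characterization of Computable Accuracy

### 5.1 Proof of Theorem 2.8, the "if" direction

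This direction uses only that membership in $H_n$ is uniformly decidable. The hypotheses need not belong to $\mathcal X$.

At step $t$, look for the least unused $n\le t$ such that
$$E_n\subseteq S_t\subseteq H_n .$$
If there is one, mark it used and propose $H_n$. Otherwise repeat the previous hypothesis, starting from $H_1$.

Each $n$ with $H_n=K$ satisfies the displayed condition from some time on, and so is eventually used. Hence infinitely many steps are accurate.

Let $F$ be as in Definition 2.7. Once $F\subseteq S_t$, every newly used $n$ has $F\subseteq H_n$ and $E_n\subseteq K$. With finitely many exceptions, this gives $H_n\subseteq K$. Each exception is used at most once and is later replaced. So the algorithm guarantees validity. ∎

### 5.2 Proof of Theorem 2.8, the "only if" direction

Let $M(\tau)$ be the language that the given algorithm proposes on a sequence $\tau$. We would like to list its hypotheses on extensions of locking sequences. Such sequences can only be found in the limit. Moreover, a hypothesis obtained for one language must be safe for other languages containing it. We handle this by making the locking sequences extend one another at every finite stage.

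For a language $L$, let $L^s$ be its intersection with the first $s$ strings of the universe, and let $L^\infty=L$. For each $s\le\infty$ we define sequences $\sigma_1^s,\sigma_2^s,\dots$ recursively. Say that $j<i$ is *above $i$ at stage $s$* if
$$\sigma_j^s\subseteq L_i^s\subseteq L_j^s .$$
Let $\sigma_i^s$ be the first sequence $\sigma$, in a fixed computable listing of all finite sequences, such that:

- **(a)** $\sigma$ is from $L_i^s$ and extends $\sigma_p^s$, where $p$ is the largest index above $i$, if there is one;
- **(b)** $\sigma\not\subseteq L_j^s$ for each $j<i$ with $L_i^s\not\subseteq L_j^s$;
- **(c)** $M(\tau)^s\subseteq L_i^s$ for every proper extension $\tau$ of $\sigma$ from $L_i^s$.

For finite $s$, a listing of all of $L_i^s$ with the required prefix qualifies, and $\sigma_i^s$ is computable from $i$ and $s$. For $s=\infty$, take a sequence satisfying (a) and (b) and extend it by Claim 4.4.

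**Claim 5.1.** *If $j$ is above $i$ at stage $s$, then $\sigma_i^s$ extends $\sigma_j^s$.*

*Proof.* Use induction on $i$, and let $p$ be the largest index above $i$. The case $j=p$ is (a). Suppose $j<p$. Then $\sigma_p^s\subseteq L_i^s\subseteq L_j^s$, so (b) for $p$ gives $L_p^s\subseteq L_j^s$. Also $\sigma_j^s\subseteq L_i^s\subseteq L_p^s$. Thus $j$ is above $p$, and $\sigma_p^s$ extends $\sigma_j^s$ by induction. ∎

**Claim 5.2.** *For each $i$, we have $\sigma_i^s=\sigma_i^\infty$ for all large $s$.*

*Proof.* Use induction on $i$. For large $s$ the earlier sequences have settled. The inclusions $L_i^s\subseteq L_j^s$ for $j<i$, and the set of indices above $i$, then agree with stage $\infty$.

A fixed sequence that satisfies (a)–(c) at stage $\infty$ satisfies them at all large stages. One that fails at stage $\infty$ fails at all large stages, because a failure of (c) is witnessed by one extension and one string. Apply this to $\sigma_i^\infty$ and its finitely many predecessors in the listing. ∎

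We now produce the test sequence. At stage $s=1,2,\dots$, consider each $i\le s$ and each proper extension $\tau$ of $\sigma_i^s$ from $L_i^s$. If $M(\tau)^s=L_i^s$, list the pair $(M(\tau),L_i^s)$. Each stage is computable and lists finitely many pairs. Fix $K=L_z$.

For condition 1 of Definition 2.7, extend $\sigma_z^\infty$ to an enumeration of $K$. Accuracy gives a proper extension $\tau$ with $M(\tau)=K$. The pair $(M(\tau),K^s)$ is listed at every large stage.

For condition 2, take $F=\sigma_z^\infty$. Consider a stage $s$ so large that, for every $i\le z$, we have $\sigma_i^s=\sigma_i^\infty$, and $L_i^s\subseteq K$ implies $L_i\subseteq K$. Suppose a pair $(M(\tau),L_i^s)$ listed at this stage has $F\subseteq M(\tau)$ and $L_i^s\subseteq K$.

*Case 1: $i\le z$.* Then $L_i\subseteq K$, and (c) at stage $\infty$ gives $M(\tau)\subseteq L_i\subseteq K$.

*Case 2: $i>z$.* Then $\sigma_z^s=F\subseteq M(\tau)^s=L_i^s\subseteq L_z^s$, so $z$ is above $i$. By Claim 5.1, $\tau$ is a proper extension of $\sigma_z^\infty$ from $K$. Condition (c) at stage $\infty$ gives $M(\tau)\subseteq K$. ∎

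### 5.3 Consequences

Suppose an oracle decides inclusion in a uniformly decidable collection. Let $H_n$ run through the collection, visiting each index infinitely often. Let $E_n$ contain a string of $H_n\setminus L_j$ for each $j\le n$ for which there is one. This is a test sequence with $F=\emptyset$, computable from the oracle.

For the regular languages no oracle is needed. For $\mathcal C$ the halting problem suffices, since non-inclusion is c.e. This proves $3\Rightarrow2$ in Corollary 2.4, which is the accuracy theorem of [KW25] with its oracle made explicit. The implication $2\Rightarrow1$ is immediate, and $1\Rightarrow3$ follows from Theorem 2.3.

*Proof of Theorem 2.9.* Write $\mathcal C=\{L_1,L_2,\dots\}$. For $i\le s$, define
$$E_{i,s}=L_i^s,\qquad H_{i,s}=\bigcap\{L_j:j\le i,\ L_i^s\subseteq L_j\}.$$
Then $E_{i,s}\subseteq H_{i,s}\subseteq L_i$. Keep $(i,s)$ if $H_{i,s}$ contains an infinite bounded context-free language. By the results of [GS64] quoted in Section 3, this condition is c.e. List the pairs $(H_{i,s},E_{i,s})$ for the kept $(i,s)$, each $(i,s)$ once. All listed hypotheses are infinite.

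Let $K=L_z$. For all large $s$ we have $H_{z,s}=K$, and so $(z,s)$ is kept.

Now suppose $E_{i,s}\subseteq K$. If $i\ge z$, then $K$ is one of the intersected languages, so $H_{i,s}\subseteq K$. If $i<z$, then $L_i\subseteq K$ except for finitely many pairs $(i,s)$. We therefore have a computable test sequence with $F=\emptyset$, and Section 5.1 applies. ∎

## 6 Breadth vs Computability: Multiple Context-Free Grammars

In a $k$-multiple context-free grammar, each nonterminal generates tuples of at most $k$ strings, and the start symbol generates single strings. A rule builds a tuple by concatenating terminals and components of other tuples, using each component at most once.

We use the following standard facts [SMFK91, Kra03].

- The languages generated include the context-free ones. They are effectively closed under union, concatenation, star and finite transductions.
- Membership and emptiness are decidable.
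- A grammar can effectively be put in a form in which each rule uses every component exactly once and keeps the components of each tuple in order.

We replace $P$ by a language that occupies all $k$ components. With distinct separators $\#_0,\dots,\#_{2k}$, let
$$P_k=\{\#_0\,u\,\#_1\,u^R\,\#_2\,u\,\#_3\,u^R\cdots\#_{2k-1}\,u^R\,\#_{2k}:u\in\Delta^*\}.$$
Call the $2k$ stretches between consecutive separators *fields*.

**Lemma 6.1.** *The set of $k$-multiple context-free grammars that generate $P_k$ is c.e.*

*Proof.* Check that $L(G)\subseteq\#_0\Delta^*\#_1\cdots\Delta^*\#_{2k}$, and put $G$ in the form above. Split nonterminals so that the sequence of separators in each component depends only on the nonterminal. Remove useless nonterminals.

Reject if $L(G)$ is finite. Otherwise eliminate, by substitution, the nonterminals that generate finitely many tuples. This is effective. The total lengths of the tuples are the lengths generated by an underlying context-free grammar, and the tuples up to a given length can be computed bottom-up.

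Suppose $L(G)=P_k$. A *context* of a nonterminal $X$ is the string with holes obtained from a complete derivation by deleting a subderivation at $X$. Any tuple of $X$, placed in any context of $X$, gives a string of $P_k$. Call $X$ *wide* if one of its components contains at least two separators, and *narrow* otherwise.

*Narrow nonterminals.* Place two tuples of different total length in one context. The resulting strings have different lengths, so every field changes length. Thus every field meets a component. Each of the at most $k$ components meets at most two adjacent fields. So there are exactly $k$ components, and the $i$-th lies in $\Delta^*\#_{2i-1}\Delta^*$.

*Wide nonterminals.* A tuple contains a whole field, and so determines the complete string. All contexts therefore have the same length, and there are finitely many of them.

No rule has two nonterminals on its right side. Two narrow ones would produce $\#_1$ twice. If one were wide, varying the other would give it arbitrarily long contexts. Also, a narrow nonterminal cannot have a wide child. So every derivation is a chain of wide nonterminals followed by a possibly empty chain of narrow ones.

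Expand the wide nonterminals from the start symbol until no new pair of a nonterminal and a context appears. This terminates, and it replaces the wide part of the grammar by finitely many start rules. Every rule now has one of the forms
$$S(\#_0\,a_1y_1b_1\,\#_2\cdots\#_{2k-2}\,a_ky_kb_k\,\#_{2k})\leftarrow X'(y_1,\dots,y_k),$$
$$X(a_1y_1b_1,\dots,a_ky_kb_k)\leftarrow X'(y_1,\dots,y_k),$$
with $a_i,b_i\in\Delta^*$, or is a terminal rule obtained from one of these by replacing each $y_i$ with $\#_{2i-1}$.

View each rule as an automaton edge labeled $(a_1,b_1^R,\dots,a_k,b_k^R)$, with terminal rules leading to a final state. A grammar of this shape generates $P_k$ exactly when, for each $j=2,\dots,2k$, the projection to coordinates $(1,j)$ accepts the identity relation on $\Delta^*$. Claim 4.2 decides this.

On an arbitrary grammar, carry out these language-preserving steps. Accept if they terminate in the stated shape and the final test passes. This accepts exactly the grammars for $P_k$. ∎

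*Proof of Theorem 2.10.* In Section 4.2, replace $\#$ by the new separators and $P$ by $P_k$. Replace $D_x$ by the set of strings $\#_0u\#_1v^R\#_2z$ with $u,v\in\Delta^*$ and $x\,h(u)\ne g(v)$, where $z$ is any string over $\Delta$ and the separators.

Equation (1) still holds. The languages $K(\mathbf x)\cup F$ are $k$-multiple context-free by the closure properties. Certification is c.e. by Lemma 6.1, and escape is c.e. because membership is decidable. The alphabet reduction, Lemmas 4.6 and 4.8, and Section 4.3 now apply unchanged. ∎

## 7 Concluding Remarks and Open Questions

Infinite perfect towers force a valid algorithm to become narrow from time to time, because the data do not determine the target. We have found a second cause of narrowness, which can keep it narrow forever. A grammar that is broad for one of our targets certifies that a machine does not halt, and no program can supply all of these certificates without also supplying false ones. Intersections avoid the problem because they can enforce an inclusion without deciding whether it holds.

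Three questions remain. First, our hard targets are deterministic context-free but not regular. Can a computable algorithm guarantee validity on all of $\mathcal C$ and be accurate infinitely often on every regular target?

Second, the exponent $\delta$ in our thinness bound depends on the hypothesis. We do not know whether a computable valid algorithm can make the exponential growth rates of its grammars approach that of the target along a subsequence.

Third, Theorem 2.9 intersects an unbounded number of grammars, while Theorem 2.3 shows that one grammar is too few. It would be interesting to know whether any fixed number suffices.
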